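# The k-Feature Set Problem Has Parameterized Approximation Threshold 2 ln m, Assuming PIH

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature subset selection problem is W[2]-complete when parameterized by the size k of the subset. On m examples, the greedy algorithm approximates it within a factor 2 ln m. We prove that this factor is optimal, including the constant 2. Under the Parameterized Inapproximability Hypothesis (PIH), no fixed-parameter algorithm achieves the factor (2 − ε) ln m, even when m is polylogarithmic in the number of features. For polynomial-time algorithms the same bound holds unless P = NP.

## 1 Introduction

A gene expression study typically measures many genes on few tissue samples, and then seeks a small panel of genes that tells diseased samples from healthy ones. Davies and Russell [5] studied this kind of task as the Feature Set problem:

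- **Input:** A set X of m examples, each consisting of n binary features and a binary target, and an integer k > 0.
- **Question:** Are there k features such that any two examples with different targets differ in at least one of them?

They proved the problem NP-complete, and Cotta and Moscato [4] proved it W[2]-complete with parameter k. Since an optimal panel is out of reach, one asks how much larger a computable panel must be. If m₀ and m₁ examples have targets 0 and 1, then greedily covering the m₀m₁ pairs gives the ratio 1 + ln(m₀m₁) ≤ 2 ln m [12].

The lower bounds known to us come from Set Cover and Dominating Set, through the reduction of [4]. Chen and Lin [3] excluded constant ratios for fixed-parameter (FPT) algorithms unless FPT = W[1], and small powers of the logarithm followed [14, 15]. Constant ratios are even W[2]-hard [17]. The closest results are those of Guruswami and Ren [10] and Lin and Zheng [18], who prove W[1]-hardness for ratios Ω_k(log m / log log m). Lin and Zheng also give evidence that W[2]-hardness stops at constant ratios. In polynomial time, the ratio (1 − ε) ln m is NP-hard [6, 7, 20].

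The reduction of [4] creates only one example with target 0, so its instances can be approximated within 1 + ln m. The same ratio is achievable when all pairs of examples must be distinguished [1]. One might therefore expect ln m to be the threshold for Feature Set.

Our main result is that the threshold is 2 ln m: for FPT algorithms under PIH, and for polynomial-time algorithms if P ≠ NP. Compared with [4], the parameterized conclusion goes from hardness of exact solution to hardness at the optimal ratio. The assumption is also stronger, since PIH implies FPT ≠ W[1].

## 2 Parameterized Approximability of Feature Set

Let opt(X) be the least size of a feature set, or ∞ if there is none. For fixed rationals α, ε ∈ (0, 1), consider the following gap problem.

- **Instance:** Examples X on n features, a parameter k, and an integer M with m₁ ≤ M^α and m₀ ≤ M^(1−α).
- **Question:** Is opt(X) ≤ k, or is opt(X) > (1 − ε) k ln M?

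A 2-CSP instance Γ has κ variables with values in [N], and R ≤ κ² constraints on pairs of variables. We use PIH [19] in the following form.

> There is ε₀ > 0 such that no algorithm running in time f(κ)N^O(1), with f computable, distinguishes satisfiable instances from *no-instances*, in which every assignment violates at least an ε₀ fraction of the constraints.

PIH was derived from the Exponential Time Hypothesis in [9]. A refutation of that hypothesis has since been announced (see [18]), and we assume PIH directly.

**Proposition 1:** Fix rationals α, ε ∈ (0, 1).

(a) Under PIH, there is a constant c such that the gap problem has no FPT algorithm, even for M = ⌈ln n⌉^c. No FPT algorithm approximates Feature Set within (2 − ε) ln m.

(b) If PIH holds against bounded-error randomized algorithms, then the gap problem with M = n has no bounded-error randomized FPT algorithm.

(c) It is NP-hard to distinguish opt(X) ≤ k from opt(X) > (2 − ε) k ln m.

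**Proof:** The statements about the gap problem are proved in Subsection 2.1. For the last sentence of (a), take α = 1/2, so that 2 ln m ≤ ln M + ln 4, and decrease ε. Item (c) is proved in Subsection 2.2. ∎

Both reductions obtain the factor 2 in the same way. The examples come in classes. Within a class, a value carried by a feature decides whether it acts on the examples with target 0 or on those with target 1. The features of a true solution carry equal values, so they all work on one side. In a no-instance the values disagree, and some class divides the work between the two sides.

### 2.1 The factor 2 ln m is optimal in FPT time under PIH

Fix a rational ε ≤ 1/100 with 13ε < min(α, 1 − α). We prove the claims with 29ε in place of ε.

A quantity is *bounded* if it is at most a computable function of κ. It is *polynomial* if it is at most a bounded multiple of N^O(1), with exponent independent of κ. By adding values that satisfy no constraint, we may assume that N exceeds any bounded threshold. We may also assume that each constraint has a satisfying pair.

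**Lemma 1:** Let τ₀, τ₁ ≥ 0 be integers whose sum τ satisfies ln ln N ≤ τ ≤ ln² N. There is a construction which, from Γ and some auxiliary choices, produces examples X and a bounded k with these properties.

1. The number n ≥ N of features is polynomial and independent of τ₀, τ₁. For j = 0, 1 we have m_j ≤ exp(τ_j + 12ετ) ln² N.
2. If Γ is satisfiable, then opt(X) ≤ k for all choices.
3. If Γ is a no-instance, then opt(X) > τk/(1 + 2ε) for all *good* choices.

The construction takes time polynomial in N and e^τ. Random choices are good with probability at least 2/3. If τ ≤ (ln ln N)², a list of choices containing a good one can be computed in deterministic polynomial time.

To deduce (a) and (b), take M = ⌈ln n⌉^c with c = ⌈2/ε⌉, or M = n, respectively. In both cases M^ε ≥ ln² N. Put

τ₁ = ⌊(α − 13ε) ln M⌋, τ₀ = ⌊(1 − α − 13ε) ln M⌋.

Then m₁ ≤ M^α, m₀ ≤ M^(1−α), and τ/(1 + 2ε) ≥ (1 − 29ε) ln M. In case (a), run the supposed algorithm, with its time bound enforced, on every listed choice, and accept Γ if all runs accept. In case (b), use repeated random choices instead.

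We prove Lemma 1 after preparing three tools.

#### Expanding codes

Let Z be a set of polynomial size, and let d and B > 2d be bounded. Choose a prime P within a factor 4 above max(N, |Z|)^(1/d). Then P^d is polynomial. A *code of type (d, B)* is a list of maps C₁, …, C_B from Z to F_P. It is *expanding* if

Σ_b |C_b(S)| ≥ (B − 2d)|S| whenever S ⊆ Z and |S| ≤ τ.

Call (b, C_b(z)), for b ∈ [B], the *pairs of z*. Expansion has two consequences.

- **(E1)** If |S| ≤ τ, each z ∈ S can be given B − 2d of its pairs, with no pair given twice. This is Hall's theorem.
- **(E2)** If H is a set of fewer than τ pairs, at most |H| elements have more than 2d of their pairs in H. Otherwise a set S of |H| + 1 such elements would have at most |H| + (B − 2d − 1)|S| < (B − 2d)|S| pairs.

The second part of the next lemma uses generic polynomials, in the spirit of the random algebraic method [2].

**Lemma 2:** A uniformly random code is expanding with probability at least 0.95. If τ ≤ (ln ln N)², one can list in polynomial time at most N codes, one of which is expanding.

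**Proof:** If {z₁, …, z_s} violates expansion, then 2ds equations

C_b(z_i) = C_b(z_j), with j < i,

hold with distinct index pairs (b, i). For random maps this has total probability at most

Σ_{1≤s≤τ} P^(ds) 2^(Bs) (τ/P)^(2ds) ≤ 0.05.

For the second claim, embed Z in F_P^d and let each C_b be a polynomial of degree at most τ. There are Λ ≤ B(τ + 1)^d coefficients, and at most τ(Bτ²)^(2dτ) patterns of equations as above.

Fix a pattern and work over the algebraic closure of F_P. Let V consist of the coefficient vectors together with distinct points z₁, …, z_s that satisfy the pattern. Polynomials of degree at most τ take arbitrary values on s distinct points. So for fixed points the 2ds equations are independent linear conditions on the coefficients, and dim V ≤ ds + Λ − 2ds < Λ.

We use three standard facts on degrees [11]. The components of the zero set of r polynomials of degree at most δ have total degree at most δ^r. Taking the closure of a linear image does not increase degree. A proper subvariety lies in a hypersurface of no larger degree.

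The set V is open in the zero set of its equations, which have degree at most τ + 1. Hence a nonzero polynomial of degree at most (τ + 1)^(2dτ) vanishes on all coefficient vectors occurring in V. The product of these polynomials over all patterns has degree at most

Δ = τ(Bτ²(τ + 1))^(2dτ) < P.

It is therefore nonzero at some point of {0, …, Δ}^Λ, and that point gives an expanding code. The grid has at most N points. ∎

#### A test for short lists

The second tool is a set Z of *items*, each of which may *fire* depending on some independent random variables. Tuples of short code symbols appear in [17], and list recovery is used for Set Cover in [18].

Put B₁ = 2R² + 1 and take a code C of type (R, B₁) on [N]². Let J = ⌈log₂ τ⌉ + 2. The random variables are as follows.

- For each value v ∈ [N], there is a uniform string χ(v) ∈ {0,1}^J.
- For each b ∈ [B₁], constraint e, symbol y and variable x of e, there is an *entry* a(b, e, y, x). This is a binary string of length at most J. A string of length ℓ has probability 2^(−2ℓ−1), and the remaining probability is added to the empty string.

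There are two kinds of items.

- An item (e, z) consists of a constraint and a pair z satisfying it. Call b *wrong* if a(b, e, C_b(z), x) is not a prefix of χ(z(x)) for some variable x of e. The item fires if more than 2R indices are wrong.
- An item (b, y) consists of an index and a vector y = (y_e) of R symbols. It fires if, whenever two constraints e, e′ share a variable x, one of a(b, e, y_e, x) and a(b, e′, y_e′, x) is a prefix of the other.

The set Z has polynomial size, and each item reads a fixed bounded set of random variables. Put A = R + B₁ and c₁ = 2B₁ + 33.

**Lemma 3:** If Γ is satisfiable, there are items z₁, …, z_A of which at least one fires in every outcome. If Γ is unsatisfiable and C is expanding, then for any s ≤ τ items, the probability that none fires is at least exp(−c₁s).

**Proof:** Given a solution with restrictions z_e, take all items (e, z_e) and (b, (C_b(z_e))_e). If no item of the first kind fires, at most 2R² indices are wrong for any of them. For a remaining index b, the item of the second kind fires.

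Now let Γ be unsatisfiable and fix a list of s ≥ 1 items. For each e, apply (E1) to the listed items (e, z), and say that z *owns* (b, e, y) if it is given the pair (b, y). Give every other triple (b, e, y) an arbitrary satisfying pair of e as its owner.

Consider a listed item (b, y). The owners of its triples (b, e, y_e) cannot form a solution. So two of them assign different values v, v′ to some variable x. Let ℓ be the first position where χ(v) and χ(v′) differ, and demand length at least ℓ of the two corresponding entries.

If the strings χ are extended randomly to infinite strings, each ℓ is geometric with mean 2. By a union bound and Markov's inequality, with probability at least 1/2 all these numbers are at most J and their sum is at most 8s. Fix such a χ.

Prescribe each entry a(b, e, y, x) read by a listed item to be a prefix of χ(z(x)), where z is the owner of (b, e, y). Its length is the largest one demanded of it, or zero if none is demanded. At most 2B₁s entries are prescribed, with total length at most 16s. So the prescription holds with probability at least 2^(−2B₁s−32s).

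When it holds, a listed item of the first kind has at most 2R wrong indices. A listed item of the second kind has two incomparable entries. Thus none fires. ∎

#### An agreement system

An *agreement system* is a bipartite multigraph between *players* Π and *windows* W. All players have the same degree, and all windows have the same degree D. Each player has its own set of *labels*. A label λ gives a value λ(ι) to each edge ι at its player.

For a set T of labels, let μ_w(T, σ) be the fraction of edges at window w to which some label in T gives the value σ. Call σ *popular* at w if μ_w(T, σ) > ε.

The construction below encodes an assignment by its linear combinations, as in the gap reductions for Clique [13, 16].

**Lemma 4:** For any γ ∈ (0, 1) with 1/γ bounded, one can construct an agreement system with a graph of bounded size, polynomially many labels and values, and |W| ≤ γ|Π|, such that:

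1. If Γ is satisfiable, there are labels λ_π and values σ_w with λ_π(ι) = σ_w for every edge ι joining π to w.
2. If Γ is a no-instance, then for every T, the fraction of windows with a popular value is at most γ|T|/|Π|.

**Proof:** Choose a constant r with (1 − ε₀)^r ≤ ε/2. A *check* is an r-tuple of constraints. In a no-instance, any assignment satisfies at most an ε/2 fraction of the checks.

Let F be a prime field of bounded size q, large enough for the inequalities below. Embed [N] in F^ℓ, where q^ℓ ≤ qN. The windows are the points of F^κ, whose unit vectors we write u_x.

A player consists of a check and two vectors a, v ∈ F^κ. Let x₁, …, x_2r be the variables of the check, with repetitions. The player has one edge for each θ ∈ F^(1+2r), leading to the window

a + θ₀v + Σ_i θ_i u_{x_i}.

A label consists of a′, v′ ∈ F^ℓ and an assignment ξ satisfying the check. Its value on that edge is

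a′ + θ₀v′ + Σ_i θ_i ξ(x_i).

By translation, all windows have the same degree, and the check of a random edge at any window is uniform. Also |W|/|Π| ≤ 1/q ≤ γ. For a solution ξ, put σ_w = Σ_x w_x ξ(x), and take a′ = σ_a and v′ = σ_v. This proves the first claim.

For the second, put ρ = |T|/|Π| and suppose that a fraction β > γρ of the windows have a popular value. In particular ρ < 1/γ. Choose one popular value f(w) at each such window, and let

Y = {(w, f(w))} ⊆ F^(κ+ℓ).

*Y has many collinear triples.* Say that a label *hits* an edge at w if it gives that edge the value f(w). More than an εβ fraction of all edges are hit by T. Put η = εγ/2. Labels that hit less than an η fraction of their edges account for at most a fraction ηρ < εβ/2 of all edges. Hence at least an εβ/2 fraction of the players have a label in T that hits at least an η fraction of its edges.

Choose uniformly a player, vectors θ, θ′ ∈ F^(1+2r), and scalars s₁, s₂, s₃. If the player has such a label, the label hits all three edges θ + s_iθ′ with probability at least η³, by Jensen's inequality. For any fixed player, except with probability 5/q, we have θ′₀ ≠ 0 and the three edges lead to distinct windows. So with probability at least δβ, where δ = εη³/4, we have θ′₀ ≠ 0 and the three windows lie below distinct collinear points of Y.

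Condition on θ′₀ ≠ 0 and on the s_i being distinct. Then the windows w₁, w₂ are independent and uniform, and w₃ = w₁ + s(w₂ − w₁) with s uniform in F ∖ {0, 1}. The number of ordered collinear triples of distinct points of Y is therefore at least

δβ q^(2κ)(q − 2) ≥ (δ/2) q^(κ+1) |Y|.

*Y has many points in one flat.* Repeatedly delete a point that lies in fewer than (δ/2)q^(κ+1) remaining triples. A nonempty set Y′ survives. Each of its points is the first point of at least (δ/6)q^(κ+1) triples in Y′.

Put δ′ = δ/12. We show by induction that for each j ≤ κ some j-dimensional flat contains at least (δ′q)^j points of Y′. The case j = 0 is clear.

Suppose that a j-flat Φ, with j < κ, contains h points of Y′. At most hq^(j+1) ≤ hq^κ triples have their first two points in Φ. So at least hδ′q^(κ+1) triples have their first point in Φ and their second outside it. Since |Y′| ≤ q^κ, at least hδ′q of them share their second point. Their third points are distinct, because a line not contained in Φ meets it at most once. All these points lie in the flat spanned by Φ and the shared point. This completes the induction.

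The final κ-flat contains at least (δ′q)^κ > q^(κ−1) points above distinct windows. It is thus the graph of an affine map

g(w) = g₀ + Σ_x w_x ξ*(x),

and g = f on at least a (δ′)^κ fraction of the windows.

*The contradiction.* If a label agrees with g on all its edges, then ξ* satisfies its check. Players with such a check account for at most an ε/2 fraction of the edges at each window. Every other label agrees with g on at most a 1/q fraction of its edges. Counting the hit edges at windows where g = f gives

(δ′)^κ ε/2 ≤ ρ/q < 1/(γq).

This is false for large q, since δ′ does not depend on q. ∎

#### The reduction

Put Q = ⌈(2A + 1)/ε⌉ and B = ⌈2AQ/ε⌉. Take a second code C′, of type (A, B), on the item set Z. From now on, symbols are those of C′. Apply Lemma 4 with γ so small that

γ(Q + 1) ≤ ε and 2γB(A ln B + c₁(A + 1)) ≤ ε². (1)

We use many copies of the agreement system, called *gates*:

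- a *main gate* (b, y) for each b ∈ [B] and each vector y of A symbols;
- a *reserve gate* (z, s, j) for each z ∈ Z, s ∈ [Q] and j ∈ {0, 1}.

Main gates account for almost all of an intended solution. Reserve gates allow a few main gates to be shut without harming that solution.

A *key* is a pair (G, σ) of a gate and a value. To the random variables of Lemma 3 we add independent ones of two kinds. Each symbol is *marked* with probability 1/B. Each key has a *pointer*, uniform in [D], which at any window names one of its D edges. The pointers play the role of Feige's partition systems [7].

A *test* is a triple (b, s, w) ∈ [B] × [Q] × W. An example is specified by a test, a function side from keys to {0, 1}, a target j, and an outcome of the random variables. In this example:

- the main gate (b, y) is *open* if some symbol of y is unmarked;
- the reserve gate (z, s, j) is *open* if C′_b(z) is marked and z fires;
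- all other gates are closed.

There are three kinds of features.

1. Each test has a feature that equals 1 exactly on the examples with that test.
2. Each key (G, σ) has a feature equal to side(G, σ).
3. Each gate G and label λ give a *gate feature*. It equals 1 exactly when G is open and there is a value σ such that λ gives σ to the edge at w named by the pointer of (G, σ). For a main gate we also require side(G, σ) = j.

Set

k = (B + 2AQ)|Π| + B(Q + 1)|W| ≤ (1 + 2ε)B|Π|, and t = τB|Π|.

It remains to select the examples. We use hashing followed by greedy selection, as in [21]. For a fixed test, each gate feature reads a fixed set of at most u random variables, where u is bounded. Put L = (ut)². The hashing of [8] provides an explicit family of O(L² ln² N) maps φ from the random variables to [L], such that every set of at most ut variables is mapped injectively by one of them.

Let Ω be the product of the four probability spaces used for strings χ, entries, marks and pointers. A map φ and a point ω ∈ Ω^L determine an outcome, in which a variable v takes the component of ω_φ(v) of its own kind.

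Let ℰ be the family of all intersections of at most t events in Ω^L, each depending on at most u coordinates. The size of Ω is at most a bounded multiple of τ². So ln |ℰ| and ln |Ω^L| are at most bounded powers of τ.

Put p_j = exp(−τ_j − 11ετ). For j = 0, 1, choose a list ℒ_j of ⌈(ln |ℰ| + 3)/p_j⌉ points of Ω^L. The auxiliary choices of Lemma 1 are C, C′, ℒ₀ and ℒ₁. They are *good* if both codes are expanding and each ℒ_j meets every event in ℰ of probability at least p_j.

A random list fails with probability at most e^(−3). With Lemma 2, this shows that random choices are good with probability above 2/3. If τ ≤ (ln ln N)², then ℰ and Ω^L can be enumerated in polynomial time, and each list can be built greedily: by averaging, some point meets a p_j fraction of the required events not yet met. Lemma 2 then leaves at most N² choices.

A *class* consists of a test, a map φ, and a threshold θ ∈ {0, …, L}. It gives side 0 to the keys whose pointer variable is hashed to at most θ, and side 1 to the others. The set X contains one example for each class, each target j and each ω ∈ ℒ_j.

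Since τ ≥ ln ln N and N is large, every bounded power of τ that occurs here is at most e^(ετ). This proves the first property in Lemma 1.

#### Satisfiable instances

Take the items z₁, …, z_A of Lemma 3, and the labels λ_π and values σ_w of Lemma 4. Let G_b be the main gate (b, (C′_b(z₁), …, C′_b(z_A))). Select:

- all test features;
- the features of all keys (G_b, σ_w);
- the gate features of all labels λ_π in all gates G_b and (z_i, s, j).

These are at most k features. Suppose that examples x₀ and x₁, with targets 0 and 1, agree on them. They then have the same test (b, s, w), and they give the same side j to (G_b, σ_w).

Suppose first that G_b is open in x_j. The pointer of (G_b, σ_w) in x_j names an edge of some player π, so the feature (G_b, λ_π) equals 1 on x_j. It equals 0 on the other example, because λ_π gives only the value σ_w at w, and that key has side j.

Suppose instead that G_b is closed in x_j. Then all symbols C′_b(z_i) are marked. Some z_i fires, so (z_i, s, j) is open, and one of its selected features equals 1 on x_j. This gate is closed in every example with target 1 − j.

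Both cases are contradictory, so opt(X) ≤ k.

#### No-instances

Let the choices be good, and let T be a set of at most t features. Features of the first two kinds are constant on each class. So it suffices to find a class containing an example of each target on which all gate features of T vanish.

*Choosing the window.* Let T_G be the set of labels that T uses in gate G. For a window w, write μ(G, σ) = μ_w(T_G, σ) and μ(G) = Σ_σ μ(G, σ). Call G *heavy* if T_G has a popular value at w, and let ν be the number of heavy gates.

For a random window, regularity gives E Σ_G μ(G) ≤ τB, and Lemma 4 gives E ν ≤ γτB. Fix w with

Σ_G μ(G) + (ε/γ)ν ≤ (1 + ε)τB.

By (1),

ν(A ln B + c₁(A + 1)) ≤ ετ. (2)

Let H consist of the pairs (b, y_i), over all heavy main gates (b, y) and all i ∈ [A]. Then |H| ≤ Aν < τ. Call an item *suspect* if it has a heavy reserve gate, or if more than 2A of its pairs lie in H. By (E2), there are at most (A + 1)ν ≤ τ suspect items.

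*Choosing the test.* For given b and s, let M₁ be the sum of μ(G) over the main gates with index b. Let

M₂ = Σ μ(z, s, j) · ( 1[(b, C′_b(z)) ∈ H] + 1/B ),

where the sum is over the reserve gates (z, s, j) with z not suspect and j ∈ {0, 1}.

For random b and s, a main gate has expected coefficient 1/B in M₁. A reserve gate has expected coefficient at most (2A + 1)/(BQ) ≤ ε/B in M₂. We can therefore fix b and s with

M₁ + M₂/ε ≤ (1 + ε)τ. (3)

*Choosing the sides.* Choose φ injective on the variables read by the gate features of T under this test. Consider the keys (G, σ) of positive weight μ(G, σ) that belong to non-heavy main gates with index b. Each has weight at most ε, and their total weight is at most (1 + ε)τ.

As θ increases, these keys pass from side 1 to side 0 one at a time. Stop when side 0 first has weight at least (1 + ε)τ₀, or at θ = L if this never happens. Each side j then has weight at most (1 + ε)τ_j + ε. This fixes the class.

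*Finding the examples.* Fix a target j and draw ω from Ω^L. The event that all gate features of T vanish belongs to ℰ. By the choice of φ, we may compute its probability with all random variables independent.

Condition on two independent events: every symbol y with (b, y) ∈ H is marked, and no suspect item fires. By Lemma 3 and (2), both hold with probability at least

B^(−Aν) exp(−c₁(A + 1)ν) ≥ e^(−ετ).

Now every heavy gate is closed, and so is every reserve gate of a suspect item.

Expose all variables except the pointers. The keys that can still make a feature of T equal to 1 are those of open reserve gates and the side-j keys of open main gates. Let Ξ be their total weight. The symbols not conditioned on are still marked with probability 1/B, so (3) gives

E Ξ ≤ (1 + ε)τ_j + ε + M₂ ≤ τ_j + 4ετ.

A key of weight μ ≤ ε produces no 1 with probability 1 − μ ≥ exp(−(1 + 2ε)μ), independently of the other keys. By Jensen's inequality, all gate features of T vanish with probability at least

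exp(−ετ − (1 + 2ε)(τ_j + 4ετ)) ≥ p_j.

Thus ℒ_j supplies the required example, for both values of j. It follows that opt(X) > t ≥ τk/(1 + 2ε). This proves Lemma 1. ∎

### 2.2 The factor 2 ln m is optimal in polynomial time unless P = NP

Fix a small ε > 0. We use two known polynomial-time reductions from a 3SAT formula ψ.

- **Set Cover** [6, 7, 20]. The output is an integer k₀ and a family of subsets of a universe U, with |U| ≥ |ψ|. If ψ is satisfiable, k₀ sets cover U. Otherwise every cover has at least h = (1 − ε)k₀ ln |U| sets.
- **Label Cover** [22]. For any fixed δ > 0, the output is a biregular bipartite graph with left side V and label alphabets of constant size. Each edge carries a projection from left labels to right labels. If ψ is satisfiable, some labeling satisfies every projection. Otherwise no labeling satisfies more than a δ fraction of them.

Take δ < ε⁴/1600. A *fork* is an ordered pair of edges, possibly equal, with the same right endpoint. Write v₁, v₂ for their left endpoints and π₁, π₂ for their projections. A *class* is a fork together with a function side from right labels to {0, 1}.

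Let K be the number of classes. By taking disjoint copies of the Label Cover instance, we ensure ⌈log₂ K⌉ ≤ ε|V|. By padding ψ before the Set Cover reduction, we ensure 4K ≤ |U|^ε.

For each class, each j ∈ {0, 1}, each i ∈ {1, 2} and each u ∈ U, create an example (j, i, u) with target j. Thus m ≤ |U|^(1+ε).

Use ⌈log₂ K⌉ features to spell out the class. Add a feature (v, λ, S) for each v ∈ V, left label λ and set S. It equals 1 on (j, i, u) exactly when

v = v_i, side(π_i(λ)) = j, and u ∈ S.

Put k = k₀|V| + ⌈log₂ K⌉ ≤ (1 + ε)k₀|V|.

Suppose that ψ is satisfiable. Select the class features, and all (v, λ_v, S) with λ_v from a satisfying labeling and S from a cover by k₀ sets. In any class, the two projected labels coincide and have some side j. Every example of the class with target j has a 1 in a selected feature (v, λ_v, S), and no example with target 1 − j does. Hence opt(X) ≤ k.

Now suppose that ψ is unsatisfiable and that T is a feature set of size at most (2 − 2ε)h|V|. Call v *poor* if T contains at most (2 − ε)h features of the form (v, ·, ·). At least an ε/2 fraction of V is poor. By regularity and Cauchy–Schwarz, both v₁ and v₂ are poor for at least an ε²/4 fraction of the forks.

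Fix such a fork. Let μ_i(σ) count the features (v_i, λ, S) in T with π_i(λ) = σ. We claim that some σ has both μ₁(σ) ≥ εh/10 and μ₂(σ) ≥ εh/10.

Assume not. Give side 1 to each σ with μ₁(σ) ≥ εh/10, and side 0 to each σ with μ₂(σ) ≥ εh/10. Split every other σ fractionally, half to each side. Then the μ₁-weight of side 0 and the μ₂-weight of side 1 are both at most (1 − ε/2)h.

Keeping these two weights fixed, pass to an extreme point of the polytope of fractional splits of the remaining labels. At most two labels are now fractional. Rounding them increases each weight by at most εh/5, so both stay below h.

In the resulting class, fewer than h sets act on the examples (0, 1, ·), and fewer than h act on the examples (1, 2, ·). Neither collection covers U. So two examples with different targets agree on all of T. This contradiction proves the claim.

Give each v the label of a uniformly random feature (v, ·, ·) in T, or any label if there is none. Draw a second left labeling independently in the same way. Label each right vertex by projecting the second labeling along a random edge. By the claim, the first labeling and this right labeling satisfy an expected fraction of at least

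(ε²/4)(ε/20)² > δ

of the edges, which is impossible. Therefore

opt(X) > (2 − 2ε)h|V| ≥ 2((1 − ε)/(1 + ε))² k ln m.

Since ε was arbitrary, Proposition 1(c) follows. ∎

## 3 Conclusions

Under PIH, fixed-parameter time does not improve the leading constant in the greedy ratio for Feature Set. For every fixed α, with at most M^α and M^(1−α) examples of the two targets, the threshold is ln M. In terms of the total number of examples it is 2 ln m, which is also the polynomial-time threshold if P ≠ NP.

Two questions remain. Our parameterized bound assumes PIH, and we have not derived it from FPT ≠ W[1] alone. Also, the reduction for M = n is randomized, and a deterministic version of our construction would need expanding codes for sets of logarithmic size.
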